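# The Exact Gain from Clustering in Cross-Cluster Weighted Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data fall into clusters, one can fit a single Random Forest to all of them or fit one forest per cluster. Ramchandran, Mukherjee and Parmigiani state that, for centered forests on $k$ known, disjoint, uniform clusters, the second strategy multiplies the root mean squared error by $1/\sqrt2$ in the limit. They leave open general distributions, overlapping clusters and estimated partitions. We determine the ratio in a setting that includes all three. Our formula allows noise, any Lipschitz outcome model, and any density bounded above and below on a finite union of convex bodies. The clusters may be computed by k-means from the training covariates, and their number may grow polynomially with the sample size. In the original model the limit is $1/k$, which corrects the stated constant. The advantage survives when both methods use their best depths, and with growing $k$ it improves the rate of convergence. For fixed $k$, stacking weights have no first-order effect, provided that each test point is routed to its own cluster. Without routing, the ratio can diverge.

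## 1 Introduction

Data pooled from several studies, sites or sub-populations often have a clustered covariate distribution, even when the outcome model is shared. The Cross-Cluster Weighted Forest (CCWF) of Ramchandran, Mukherjee and Parmigiani (2021), cited below as RMP, is designed for such data. It clusters the covariates, grows a forest in each cluster, and stacks the forests. In their experiments it beats a single forest by a wide margin.

The usual model for analyzing such procedures is the Centered Random Forest (CRF) of Breiman (2004), studied by Biau (2012) and Klusowski (2021). For CRFs and linear outcomes, Ramchandran and Mukherjee (2021) bounded the squared bias of the cluster-wise *Ensemble* and of the single *Merged* forest. For two clusters their upper bounds differ by a factor of two, but upper bounds do not determine a ratio. Theorem 3.1 of RMP asserts that the ratio of root mean squared errors (RMSEs) tends to $1/\sqrt2$ for every outcome model, when the clusters are $k$ known uniform cubes along the diagonal.

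We find the ratio for general, data-dependent clusterings (Theorem 3.1). Clustering multiplies the squared bias by a gradient-weighted average of the squared within-cluster covariate ranges, and it multiplies the variance by an explicit volume factor. For centered forests, this confirms RMP's hypothesis that clustering helps by shrinking covariate ranges. It also shows that their constant is incorrect (Corollary 3.2). We then compare the two methods at their separately optimal depths (Theorem 3.3), which shows that the gain is more than an effect of having additional leaves.

Our proofs build on several earlier ideas. The binary description of a leaf, the formula for the overlap of two leaves, and the exponential orders of the bias and variance appear in Klusowski (2021). Arlot and Genuer (2014) expand the bias of purely random forests by Taylor's formula. Mei, Fan and Lv (2024) express forest risk through the split counts of two independent trees, and Mayala et al. (2025) prove a pointwise central limit theorem for CRFs under a uniform design. These results use partitions independent of the training sample. Hang, Chen and Suykens (2019) study two-stage forests, and Bettinger, Portier and Saumard (2025) give risk bounds for data-dependent cells of regular shape. A ratio requires leading constants, and here they must hold uniformly over the partitions that the data might select. Our treatment of k-means adapts the center-exchange argument of quantization theory (Gruber, 2004).

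Section 2 describes the algorithm and Section 3 states the main results. Section 4 examines the partition, the outcome model and the weights in turn. All proofs are in the Appendix.

## 2 Algorithm Overview

> **Algorithm 1: CCWF with routing**
>
> 1. Using the covariates alone, divide the covariate space into convex clusters $V_1,\dots,V_k$.
> 2. For $b=1,\dots,k$:
>    - Choose an axis-parallel box $R_b$ containing the training points in $V_b$, and grow a CRF on those points with root $R_b$.
>    - Let $\hat Y_b$ equal the prediction of this forest on $V_b\cap R_b$, and zero elsewhere.
> 3. Return $\hat Y_E=\sum_b\hat Y_b$, or the stacked version $\hat Y_{\rm stack}=\sum_b\hat w_b\hat Y_b$, where
> $$\hat w=\arg\min_{w\ge0}\ \sum_{i=1}^n\Big(Y_i-\sum_bw_b\hat Y_b(x_i)\Big)^2+\lambda|w|^2 .$$

We call the restriction of forest $b$ to $V_b$ *routing*. In RMP's theoretical model each cluster equals its box, so routing changes nothing. Section 4.3 shows that it cannot be dropped in general.

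For k-means, the $V_b$ are the Voronoi cells, with ties broken by index, and $R_b$ is the smallest box containing the training points in $V_b$. We call a k-means solution *stable* if each center is the mean of its nonempty cluster and the objective cannot be lowered by moving one center to a training point. Global minimizers are stable. So are the terminal points of Lloyd's algorithm combined with single swaps, as in Kanungo et al. (2004).

## 3 Theory

### 3.1 Notation

The number of covariates $S\ge1$ is fixed. The covariates $\mathbb X=(x_1,\dots,x_n)$ and the test point $x_\star$ are i.i.d. with law $P$. The outcomes are $Y_i=f(x_i)+\varepsilon_i$, where the errors are i.i.d., independent of the covariates, and have mean zero and variance $\sigma^2\ge0$. We write $|A|$ for the volume of a set $A$, and assume the following.

- **(A1)** The support $\mathcal X\subset[0,1]^S$ is a finite union of compact convex sets with nonempty interiors. On $\mathcal X$, the law $P$ has a density $g$ with $0<g_-\le g\le g_+<\infty$.
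- **(A2)** The function $f$ is Lipschitz on $[0,1]^S$, and $\int|\nabla f|^2\,dP>0$.
- **(A3)** The sets $V_1,\dots,V_k$ are disjoint, convex and cover $\mathcal X$, and $k\le n^\kappa$ for a fixed $\kappa<S/(S+2)$. For a fixed $\Lambda$, the boxes $R_b\subset[0,1]^S$ have sides $\ell_{bj}\in[\Lambda^{-1}k^{-1/S},\Lambda k^{-1/S}]$, and no point lies in more than $\Lambda$ boxes.

Assumption (A1) allows mixture components with different shapes and weights, arbitrary overlap, and discontinuous densities. The sets in (A3) may depend on $\mathbb X$ in any way and need not converge. For fixed $k$, the condition on the boxes says only that no side shrinks to zero. Lemma A.6 shows that **every stable k-means solution with $2\le k\le n^\kappa$ satisfies (A3)**, almost surely for large $n$, with $\Lambda$ depending only on $P$.

#### 3.1.1 Modeling Approaches

A centered tree of depth $L$ halves each node along a uniformly chosen coordinate, for $L$ generations. It predicts the mean outcome in the leaf, or zero if the leaf is empty. The CRF is the expectation of this prediction over the tree. In RMP's notation, $L=\lceil\log_2c_n\rceil$.

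The *Ensemble* is $\hat Y_E$ from Algorithm 1. The *Merged* predictor $\hat Y_M$ is one CRF with root $[0,1]^S$, trained on all the data. We measure error by
$$\mathrm{RMSE}(\hat Y)^2=\mathbb E\big[(\hat Y(x_\star)-f(x_\star))^2\mid\mathbb X\big].$$
Except when optimizing over the depth, we assume:

- **(A4)** $L\to\infty$ and $k2^L\le n/(\log n)^{S+1}$.

### 3.2 Asymptotic Analysis

Let $K$ and $K'$ be independent multinomial vectors with $L$ trials and $S$ equally likely categories. Set
$$a_L=\tfrac1{12}\,\mathbb E\,4^{-\max(K_1,K_1')},\qquad v_L=\mathbb E\,2^{L-|K-K'|_1/2},\qquad \rho=1-\tfrac1{2S}.$$
For $S\ge2$, Lemma A.1 gives $a_L\asymp\rho^{2L}L^{-1/2}$ and $v_L\asymp2^LL^{-(S-1)/2}$. Lemmas A.4 and A.5 show that the clustering enters the bias and the variance through two numbers. With $U_b=V_b\cap R_b\cap\mathcal X$, they are
$$r_B=\frac{\sum_{b=1}^k\sum_{j=1}^S\ell_{bj}^2\int_{U_b}(\partial_jf)^2\,dP}{\int|\nabla f|^2\,dP},\qquad r_V=\frac1{|\mathcal X|}\sum_{b=1}^k\frac{|U_b|}{|R_b|}.$$
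To first order, the ratio of variance to squared bias for the *Merged* is
$$t_n=\frac{\sigma^2|\mathcal X|\,v_L}{n\,a_L\int|\nabla f|^2\,dP}.$$

**Theorem 3.1.** *Assume (A1)–(A4), and give both methods depth $L$. If $\sigma=0$, assume also that $k^{1+2/S}v_L=O(na_L)$. Then almost surely, uniformly over the clusterings in (A3),*
$$\frac{\mathrm{RMSE}(\hat Y_E)}{\mathrm{RMSE}(\hat Y_M)}=(1+o(1))\sqrt{\frac{r_B+t_nr_V}{1+t_n}} .$$
*Moreover $r_B\le1$, $r_B\asymp k^{-2/S}$ and $r_V\asymp k$. In particular, these conclusions hold for stable k-means clusters computed from the training covariates.*

When bias dominates, the ratio is asymptotic to $\sqrt{r_B}$. A cluster therefore helps to the extent that it is narrow in the directions along which $f$ varies. When variance dominates, the ratio is asymptotic to $\sqrt{r_V}$. To first order, the two methods break even at $t_n(r_V-1)=1-r_B$.

In RMP's *diagonal model*, $k\ge2$ is fixed and $P$ is uniform on the union of the cubes $[(b-1)/k,b/k]^S$. These cubes serve as both clusters and boxes, with each shared corner assigned to one cluster. Here $r_B=k^{-2}$ and $r_V=k^S$.

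**Corollary 3.2.** *In the diagonal model with $\sigma=0$, under (A2) and (A4) alone,*
$$\lim_{n\to\infty}\frac{\mathrm{RMSE}(\hat Y_E)}{\mathrm{RMSE}(\hat Y_M)}=\frac1k\qquad\text{almost surely.}$$
*The same limit holds when the squared errors are also averaged over $\mathbb X$.*

This contradicts the value $1/\sqrt2$. The case $S=1$, $f(x)=x$ gives a quick check: the two methods are regressograms with bin widths $2^{-L}/k$ and $2^{-L}$. In RMP's proof, the factor $1/2$ enters at step (iii), where a conditional expectation is replaced by the unconditional one divided by $2/k$. That proof also uses the same leaf for both methods. Read literally, this would make the predictors equal and the ratio one.

At a common depth, the *Ensemble* has $k$ times as many leaves as the *Merged*. To remove this advantage, let $\mathrm{RMSE}^*$ be the infimum of the RMSE over all depths $L\ge0$, taken separately for each method. Put
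$$\gamma=-2\log_2\rho,\qquad\beta=\frac{2-S\gamma}{2+2\gamma}.$$
The exponent $\beta$ increases with $S$, from $0.0928\ldots$ at $S=2$ to the limit $1-1/(2\ln2)=0.278\ldots$.

**Theorem 3.3.** *Assume (A1)–(A3), $S\ge2$ and $\sigma>0$. The following hold almost surely.*

*(i) Uniformly over the clusterings in (A3),*
$$\frac{\mathrm{RMSE}^*(\hat Y_E)}{\mathrm{RMSE}^*(\hat Y_M)}\asymp k^{-\beta/S},\qquad \mathrm{RMSE}^*(\hat Y_M)^2=n^{-\gamma/(1+\gamma)+o(1)}.$$

*(ii) If $\log k=o(\log n)$, then for some $\zeta_n\in[1/1.026,\,1.026]$,*
$$\frac{\mathrm{RMSE}^*(\hat Y_E)}{\mathrm{RMSE}^*(\hat Y_M)}=(\zeta_n+o(1))\,\big(r_B\,r_V^{\gamma}\big)^{1/(2+2\gamma)}.$$

The factor $\zeta_n$ comes from rounding the two depths to integers. In the diagonal model, the tuned ratio is $(\zeta_n+o(1))k^{-\beta}$, which is eventually below $0.97$ for all $k,S\ge2$.

With $k=\lfloor n^\kappa\rfloor$ k-means clusters and $\kappa>0$, the ratio tends to zero polynomially. As $\kappa\uparrow S/(S+2)$, the exponent of the *Ensemble*'s squared error approaches the minimax exponent $2/(S+2)$ for Lipschitz regression (Stone, 1982). The *Merged* misses that exponent at every depth.

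## 4 Ablation and Sensitivity Results

### 4.1 The Role of the Partition

RMP observed that estimated clusters can outperform the true ones. The next result proves this for mixture components that overlap fully, such as Gaussians truncated to the cube.

**Proposition 4.1.** *Let $P$ be a finite mixture whose components have densities bounded above and away from zero on $[0,1]^S$. Assume (A2), $L\to\infty$ and $v_L=o(na_L)$. Train a CRF with root $[0,1]^S$ on the sample from each component. Let $\hat Y$ be any convex combination of these forests, with weights that may depend on the data and the test point. Then $\|\hat Y-f\|_{L^2(P)}/\mathrm{RMSE}(\hat Y_M)\to1$ in probability.*

On the same data, Theorem 3.1 gives a ratio of at most $\Lambda k^{-1/S}+o(1)$ for k-means with fixed $k$.

### 4.2 Sensitivity to the Outcome Model

RMP place no condition on $f$. Without one, there is no universal limit.

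**Proposition 4.2.** *Consider the diagonal model with $k=2^m$, $\sigma=0$, $L\to\infty$ and $L=o(\log n)$. Every number in $(0,1)$ is the almost sure limit of the RMSE ratio for some bounded $f$.*

### 4.3 The Role of the Weights

The stacking weights are fitted to in-sample predictions, so they could in principle overfit. To first order they do not.

**Proposition 4.3.** *Under the hypotheses of Theorem 3.1, let $k$ be fixed, and suppose that $\liminf_n n^{-1}\sum_{x_i\in V_b}f(x_i)^2>0$ almost surely for each $b$. For any data-dependent penalty $0\le\lambda=O_P(\sqrt n)$,*
$$\|\hat Y_{\rm stack}-\hat Y_E\|_{L^2(P)}=o_P\big(\mathrm{RMSE}(\hat Y_E)\big).$$

Weights cannot replace routing, however. Let $\tilde Y_b$ denote forest $b$ evaluated on all of $R_b$. Near a boundary shared by two clusters, both forests make nonzero predictions, and the outcome is counted twice.

**Proposition 4.4.** *Let $P$ be uniform on $[0,1]^S$ with $S\ge2$, and let $f(x)=1+x^{(1)}$ and $\sigma=0$. Take $V_1=\{x^{(1)}<x^{(2)}\}$, $V_2=V_1^c$ and $R_1=R_2=[0,1]^S$. If $L\to\infty$ and $L=o(\log n)$, then almost surely*
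$$\inf_{w\in\mathbb R^2}\frac{\|w_1\tilde Y_1+w_2\tilde Y_2-f\|_{L^2(P)}}{\mathrm{RMSE}(\hat Y_M)}\to\infty .$$

With routing, the ratio in this example tends to one.

## 5 Conclusions

For centered forests, the effect of clustering is determined by the covariate ranges, through $r_B$, and by the occupied fractions of the boxes, through $r_V$. This holds for overlapping, non-uniform components and for partitions estimated from the training data. Clustering reduces bias and pays for it in variance, and for well-shaped clusters in sufficient number the trade is favorable after tuning.

Three limitations remain. First, (A1) excludes unbounded supports, and the dimension is fixed. Second, the stacking result assumes fixed $k$. Third, the constants are specific to midpoint cuts. For example, with population-median cuts and $k=2^m$ diagonal cubes, the first $m$ levels of every tree already separate the cubes. Our results therefore do not determine the gain for Breiman's adaptive forests.

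## References

- Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
- Bettinger, J., Portier, F. and Saumard, A. (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.
- Biau, G. (2012). Analysis of a random forests model. *JMLR* 13, 1063–1095.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.
- Breiman, L. (2004). Consistency for a simple model of random forests. Technical Report 670, UC Berkeley.
- Gruber, P. M. (2004). Optimum quantization and its applications. *Adv. Math.* 186, 456–497.
- Hang, H., Chen, Y. and Suykens, J. A. K. (2019). Two-stage best-scored random forest for large-scale regression. arXiv:1905.03438.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204.
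- Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R. and Wu, A. (2004). A local search approximation algorithm for k-means clustering. *Comput. Geom.* 28, 89–112.
- Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*, PMLR 130, 757–765.
- Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.
- Mayala, M., Scornet, E., Tillier, C. and Wintenberger, O. (2025). Asymptotic normality of infinite centered random forests: application to imbalanced classification. arXiv:2506.08548.
- Mei, T., Fan, Y. and Lv, J. (2024). Exogenous randomness empowering random forests. arXiv:2411.07554.
- Ramchandran, M. and Mukherjee, R. (2021). On ensembling vs merging: least squares and random forests under covariate shift. arXiv:2106.02589.
- Ramchandran, M., Mukherjee, R. and Parmigiani, G. (2021). Cross-Cluster Weighted Forests. arXiv:2105.07610.
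- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

## Appendix A: Proofs of the Main Results

Constants $c,C>0$ depend only on $S,P,f,\sigma,\Lambda,\kappa$ and may change from line to line. We write
$$h=k^{-1/S},\qquad\delta^2=\frac{k2^L\log n}{n},\qquad\mathcal B=r_B\int|\nabla f|^2dP,\qquad\mathcal V=r_V|\mathcal X|,\qquad U=\bigcup_bU_b .$$
The *Merged* is the special case $k=1$, $V_1=R_1=[0,1]^S$, so every estimate below applies to it too.

### A.1 Centered Random Forests

For a vector $K$ of nonnegative integers, cut side $j$ of $R_b$ into $2^{K_j}$ equal intervals, all half-open except the last. We call the resulting boxes the *cells of type $K$*, and write $A_K(x)$ for the one containing $x$. Put $d_K=\sum_j2^{-K_j}$. These cells have diameter at most $Chd_K$. If $\sum_jK_j=L$, their volume is of order $2^{-L}/k$.

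The split counts along the path to any fixed $x$ are multinomial. Hence, for $x\in V_b\cap R_b$,
$$\hat Y_E(x)=\mathbb E_K\big[\text{mean of the }Y_i\text{ with }x_i\in A_K(x)\cap V_b\big],\tag{1}$$
where an empty mean is zero. Put $q_l=\mathbb P(K_1<l)$. Summing a geometric series gives
$$a_L=\tfrac14\sum_{l\ge1}4^{-l}q_l^2 .\tag{2}$$

**Lemma A.1.** *For $S\ge2$, there are $c_a,c_v>0$ with $a_L\sim c_a\rho^{2L}L^{-1/2}$ and $v_L\sim c_v2^LL^{-(S-1)/2}$. For $S=1$, $a_L=\rho^{2L}/12$ and $v_L=2^L$. Moreover $\mathbb Ed_K=S\rho^L$, and under (A3) and (A4),*
$$\mathbb Ed_K^u=o(\sqrt{a_L})\ \text{ for } u>1,\qquad\delta\rho^L=o(\sqrt{a_L}),\qquad\delta2^L=o(v_L),\tag{3}$$
$$\rho^L\delta^2=o(h^2a_L+kv_L/n).\tag{4}$$

*Proof.* The formulas for $S=1$ hold because $K_1=L$. For $S\ge2$ we use the local limit theorem (Lawler and Limic, 2010, Chapter 2). It states that, for a symmetric, finite-range, irreducible, aperiodic walk $Z_L$ on a lattice of rank $d$, the numbers $L^{d/2}\mathbb P(Z_L=z)$ are uniformly bounded and converge to a positive constant independent of $z$.

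Apply this to $K-K'$ on the lattice $\{z\in\mathbb Z^S:\sum_jz_j=0\}$. Dominated convergence gives the asymptotics of $v_L$. Next, $4^{-\max(s,t)}=2^{-s}2^{-t}2^{-|s-t|}$, so
$$12a_L=\rho^{2L}\,\mathbb E\,2^{-|Z-Z'|},$$
where $Z,Z'$ are independent $\mathrm{Bin}(L,1/(2S-1))$ variables. The theorem with $d=1$ gives the asymptotics of $a_L$.

We have $\mathbb E2^{-uK_1}=(1-(1-2^{-u})/S)^L$. The base equals $\rho$ at $u=1$ and decreases strictly in $u$. This gives $\mathbb Ed_K$ and the first part of (3). The other parts follow from $\delta\le(\log n)^{-S/2}$ and $L\le\log_2n$.

For (4), suppose first that $L\ge\sqrt{\log n}$. Then $\rho^L\log n=o(L^{-(S-1)/2})$, so $\rho^L\delta^2=o(kv_L/n)$. If $L<\sqrt{\log n}$, then $\rho^L\delta^2/(h^2a_L)\le k^{1+2/S}n^{-1+o(1)}\to0$. ∎

### A.2 Counting Points and Cells

Let $N(A)$ be the number of training covariates in $A$.

**Lemma A.2.** *Assume (A1), and let $f$ be bounded and measurable. With probability at least $1-n^{-3}$, the following hold simultaneously.*

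*(a) If $A$ is a box, an ellipsoid, or the intersection of a box with a set $\{f>t\}$, then*
$$|N(A)-nP(A)|\le C\big(\sqrt{nP(A)\log n}+\log n\big).$$

*(b) If $A$ is a box with $nP(A)\ge C\log n$, then the empirical mean and the $P$-mean of $f$ on $A$ differ by at most $C(\sup_Af-\inf_Af)\sqrt{\log n/(nP(A))}$.*

*(c) Every convex set $D$ satisfies $nP(D)\le C(N(D)+\log n)$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter function $s$, put $u=\log(4s(2n)/\alpha)$. Each of the bounds
$$nP(A)-N(A)\le2\sqrt{nP(A)u},\qquad N(A)-nP(A)\le2\sqrt{N(A)u}$$
holds throughout the class with probability at least $1-\alpha$. The class in (a) has a polynomial shatter function, because the sets $\{f>t\}$ are nested. This proves (a).

For (b), the difference of the two means is
$$\int_{\inf_Af}^{\sup_Af}\Big(\frac{N(A\cap\{f>t\})}{N(A)}-\frac{P(A\cap\{f>t\})}{P(A)}\Big)dt,$$
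and (a) bounds the integrand.

For (c), let $\Omega$ be one of the convex pieces of $\mathcal X$, with $|D\cap\Omega|>0$. By the theorem of John (1948), $D\cap\Omega$ contains an open ellipsoid $\mathcal E$ with $|\mathcal E|\ge S^{-S}|D\cap\Omega|$. Then (A1) and (a) give
$$nP(D\cap\Omega)\le CnP(\mathcal E)\le C(N(D)+\log n).$$
Sum over the pieces. ∎

By the Borel–Cantelli lemma, this event almost surely holds for all large $n$. The rest of Appendix A is deterministic on that event, and its bounds are uniform over (A3). This is why the clusters may depend on $\mathbb X$.

Call a cell of $R_b$ *inner* if it is contained in $V_b\cap\mathcal X$. Call it an *edge cell* if it meets $V_b\cap\mathcal X$ but is not inner.

We regard functions as defined on the disjoint union of the boxes, with norm $\|\phi\|^2=\sum_b\int_{R_b}\phi^2\,dx$. A function on the cube, restricted to each box, has $\|\phi\|^2\le\Lambda\int\phi^2dx$. In particular $\sum_b|R_b|\le\Lambda$. We also put $\|\phi\|_P^2=\sum_b\int_{U_b}\phi^2dP$, which is at most $g_+\|\phi\|^2$. Let $\Pi_K$ denote Lebesgue averaging over the cells of type $K$.

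**Lemma A.3.** *Assume (A1)–(A3).*

*(a) Over all boxes, the edge cells of type $K$ number at most $Ck2^{\sum_jK_j}d_K$ and have total volume at most $Cd_K$.*

*(b) Fix a bounded measurable $\phi$ on the cube, and let $G=\mathbf 1_{V_b}\phi$ on $R_b$. Then $\|G-\Pi_KG\|\le\eta(d_K)$. Here $\eta$ is bounded and nondecreasing, satisfies $\eta(0+)=0$, and depends only on $\phi,S,\Lambda$.*

*(c) We have $P(U^c)\le Ck\log n/n$, $\mathcal B\asymp h^2$ and $\mathcal V\asymp k$.*

*Proof.* (a) For a convex set $D$, we count the cells of one box whose closures meet $\partial D$. Rescale the cells to unit cubes. For each such cell $A$, choose $z\in\bar A\cap\partial D$, an outer normal $\nu$ to $D$ at $z$, and $s\in\{\pm1\}^S$ with $s_j\nu_j\ge0$ for all $j$.

If $y\in\bar A+ts$ with $t\ge2$, then $\nu\cdot(y-z)>0$, so $y\notin\bar D$. Each diagonal of cells in direction $s$ therefore contains at most two cells assigned to $s$. There are at most $2^{\sum_jK_j}d_K$ such diagonals, since each ends next to one of $S$ faces of the box. So the cells meeting $\partial D$ form a fraction at most $2^{S+1}d_K$ of all cells. Every edge cell meets $\partial(V_b\cap\Omega)$ for some convex piece $\Omega$ of $\mathcal X$, and (a) follows.

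(b) Choose a continuous $\phi_1$ within $\epsilon$ of $\phi$ in $L^2$, with modulus of continuity $\omega$. Treating the cells that meet $\partial V_b$ separately gives
$$\|G-\Pi_KG\|\le C\big(\epsilon+\omega(\Lambda d_K)+\|\phi_1\|_\infty\sqrt{d_K}\big).$$
Take the infimum over $\epsilon$.

(c) The set $V_b\setminus R_b$ is a union of $2S$ convex sets containing no training point. Lemma A.2(c) gives the first claim. Thus $|\mathcal X\setminus U|\to0$, and the other claims follow from $\ell_{bj}\asymp h$. ∎

### A.3 The Bias

Let $T=I-\mathbb E_K\Pi_K$. We identify $Tf$ with the function on $\mathcal X$ that takes its values from box $R_b$ on $U_b$ and vanishes off $U$. For $x\in U_b$, let $e(x)$ be the probability over $K$ that $A_K(x)\cap V_b$ contains no training point. Put $e=1$ off $U$.

**Lemma A.4.** *Under (A1)–(A4),*
$$\|Tf\|_P^2=(1+o(1))\,a_L\mathcal B,\tag{5}$$
$$\big\|\mathbb E[\hat Y_E\mid\mathbb X]-f+Tf+ef\big\|_{L^2(P)}=o(h\sqrt{a_L}),\tag{6}$$
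$$\int e^2\,dP\le C\rho^L\delta^2.\tag{7}$$

*Proof.* The proof has five steps:

1. reduce (5) to smooth $f$;
2. prove (5) for smooth $f$;
3. show that the density has a negligible effect on the cell means;
4. pass to empirical means and edge cells;
5. bound the contribution of empty leaves.

**Step 1.** Let $\Pi^j_l$ average coordinate $j$ over its dyadic intervals of level $l$ in each box, and put $\Delta^j_l=\Pi^j_l-\Pi^j_{l-1}$. These are commuting orthogonal projections, and $\Pi_K=\prod_j\Pi^j_{K_j}$. For fixed $j$, the $\Delta_l^j$ are mutually orthogonal, and $I-\Pi^j_{K_j}=\sum_{l>K_j}\Delta^j_l$. For Lipschitz $\phi$,
$$\|\Delta^j_l\phi\|\le Ch2^{-l}\|\partial_j\phi\|,\qquad\|\Delta^j_l\phi\|_\infty\le Ch2^{-l}\operatorname{Lip}(\phi),\tag{8}$$
where the first bound is the Poincaré inequality on an interval.

Commuting projections satisfy $0\le I-\Pi_K\le\sum_j(I-\Pi^j_{K_j})$. Averaging over $K$ gives $0\le T\le\sum_j\sum_lq_l\Delta^j_l$. The two operators commute, so the inequality may be squared. With (2) and (8), this yields
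$$\|T\phi\|\le\sum_j\Big(\sum_lq_l^2\|\Delta_l^j\phi\|^2\Big)^{1/2}\le Ch\sqrt{a_L}\,\|\nabla\phi\|.$$
As a function of $\phi$, the quantity $\sqrt{a_L\mathcal B}$ is a seminorm that obeys the same bound. By extension and mollification, there are smooth functions whose gradients approximate $\nabla f$ in $L^2$. It therefore suffices to prove $\|Tf\|_P^2=a_L\mathcal B+o(h^2a_L)$ for smooth $f$.

**Step 2.** Let $\xi_{jl}(x)\in\{\pm1\}$ encode the $l$th binary digit of coordinate $j$, after rescaling $R_b$ to the unit cube. Under the uniform law on $R_b$ these are independent fair signs. Coordinate $j$ of $x$ exceeds that of the center of $A_K(x)$ by $\frac12\ell_{bj}\sum_{l>K_j}2^{-l}\xi_{jl}$. Taylor's formula gives
$$Tf=\sum_j\ell_{bj}\,\partial_jf\,\psi_j+O(h^2\mathbb Ed_K^2),\qquad\psi_j=\tfrac12\sum_l2^{-l}q_l\,\xi_{jl}.$$
The remainder is $o(h\sqrt{a_L})$ by (3). Under the uniform law, $\psi_j$ has second moment $a_L$ and fourth moment at most $3a_L^2$. Hence $\|\psi_i\psi_j\|\le Ca_L$.

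Fix $m$ and put $\mathbf m=(m,\dots,m)$. The terms of $\psi_j$ with $l\le m$ sum to at most $q_m$ in absolute value, and the remaining signs are independent of the first $m$ digits. Also $q_m\le4^m\mathbb Ed_K^2=o(\sqrt{a_L})$. Thus, uniformly in $x$,
$$\Pi_{\mathbf m}(\psi_i\psi_j)=a_L\mathbf 1_{\{i=j\}}+O(q_m^2)=a_L\big(\mathbf 1_{\{i=j\}}+o(1)\big).$$
Let $G=\mathbf 1_{V_b}\,g\,\partial_if\,\partial_jf$ on $R_b$, and write $G=\Pi_{\mathbf m}G+(G-\Pi_{\mathbf m}G)$. Self-adjointness of $\Pi_{\mathbf m}$, Cauchy–Schwarz and Lemma A.3(b) give
$$\sum_b\Big|\int_{R_b}G\psi_i\psi_j-a_L\mathbf 1_{\{i=j\}}\int_{R_b}G\Big|\le a_L\big(C\eta(S2^{-m})+o(1)\big).$$
Insert the factors $\ell_{bi}\ell_{bj}\le Ch^2$ and sum over $i,j$. Letting $n\to\infty$ and then $m\to\infty$ proves (5).

**Step 3.** On an inner cell, the $P$-mean of $f$ equals $\Pi_Kf+\Gamma_K/\Pi_Kg$, where $\Gamma_K=\Pi_K[g(f-\Pi_Kf)]$. We claim that
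$$\mathbb E_K\|\Gamma_K\|=o(h\sqrt{a_L}).\tag{9}$$
With $f_j=\Pi^1_{K_1}\cdots\Pi^{j-1}_{K_{j-1}}f$, telescoping gives $f-\Pi_Kf=\sum_j\sum_{l>K_j}\Delta^j_lf_j$. For $l>K_j$, the operator $\Delta^j_l$ acts as an orthogonal projection within each cell of type $K$. Therefore
$$\Pi_K[g\,\Delta^j_lf_j]=\Pi_K[\Delta^j_lg\;\Delta^j_lf_j].$$
Averaging contracts the supremum norm, so $\|\Delta^j_lf_j\|_\infty\le Ch2^{-l}$ by (8). It follows that
$$\mathbb E_K\|\Gamma_K\|\le Ch\sum_j\sum_l2^{-l}q_l\|\Delta^j_lg\|.$$
Write $g=g_1+g_2$, with $g_1$ smooth on the cube and $\int g_2^2\le\epsilon^2$. By Cauchy–Schwarz, Bessel's inequality and (2), the contribution of $g_2$ is at most $C\epsilon h\sqrt{a_L}$. By (8) and (3), that of $g_1$ is at most
$$C_\epsilon h^2\sum_l4^{-l}q_l\le C_\epsilon h^2\,\mathbb Ed_K^2=o(h\sqrt{a_L}).$$
This proves (9).

**Step 4.** For $x\in U_b$, let $\mu_K(x)$ be the empirical mean of $f$ on $A_K(x)\cap V_b$. If that set has no training point, put $\mu_K(x)=f(x)$. By (1), the function in (6) equals $\mathbb E_K(\mu_K-\Pi_Kf)$ on $U$ and vanishes off $U$.

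Inner cells have $nP(A)\asymp\delta^{-2}\log n$. On them, Lemma A.2(b) gives
$$|\mu_K-\Pi_Kf|\le Chd_K\delta+|\Gamma_K|/g_-.$$
On edge cells, $|\mu_K-\Pi_Kf|\le Chd_K$, and these cells have total volume at most $Cd_K$. By Minkowski's inequality, the norm in (6) is at most
$$C\big(h\delta\rho^L+\mathbb E_K\|\Gamma_K\|+h\,\mathbb Ed_K^{3/2}\big).$$
Now (3) and (9) prove (6).

**Step 5.** Inner cells are nonempty for large $n$. If $A\cap V_b$ has no training point, then $P(A\cap V_b)\le C\log n/n$ by Lemma A.2(c). Lemma A.3 therefore gives
$$\int e^2dP\le\int e\,dP\le C\big(k+k2^L\mathbb Ed_K\big)\frac{\log n}n\le C\rho^L\delta^2,$$
where the last step uses $2\rho\ge1$. ∎

### A.4 The Variance

**Lemma A.5.** *Under (A1)–(A4),*
$$\int\operatorname{Var}\big(\hat Y_E(x)\mid\mathbb X\big)\,dP(x)=\sigma^2\Big\{\frac{v_L\mathcal V}{n}+o\Big(h^2a_L+\frac{kv_L}n\Big)\Big\}.$$

*Proof.* For $x\in U_b$, let $W_K(x)\in\mathbb R^n$ be the vector of weights of the mean in (1). The conditional variance is $\sigma^2|\mathbb E_KW_K(x)|^2$, and it is zero off $U$. Split $W_K=W_K^{\rm in}+W_K^{\rm ed}$, according to whether $A_K(x)$ is an inner cell or an edge cell.

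Whenever $N(A\cap V_b)\ge1$, Lemma A.2(c) gives $P(A\cap V_b)/N(A\cap V_b)\le C\log n/n$. By Jensen's inequality and Lemma A.3(a),
$$\int|\mathbb E_KW_K^{\rm ed}|^2dP\le C\rho^L\delta^2.\tag{10}$$

Now suppose that $A=A_K(x)$ and $A'=A_{K'}(x)$ are both inner. Their intersection is the cell of type $K\vee K'$, the coordinatewise maximum. Lemma A.2(a) gives
$$W_K\cdot W_{K'}=\frac{N(A\cap A')}{N(A)N(A')}=\frac{2^{L-|K-K'|_1/2}}{n|R_b|}\cdot\frac{\Pi_{K\vee K'}g}{\Pi_Kg\;\Pi_{K'}g}+O\Big(\frac{\delta k2^L}n\Big).$$
The last term is $o(kv_L/n)$ by (3). At such points all three averages of $g$ lie in $[g_-,g_+]$, so
$$\Big|\frac{g\,\Pi_{K\vee K'}g}{\Pi_Kg\;\Pi_{K'}g}-1\Big|\le C\big(|g-\Pi_Kg|+|g-\Pi_{K'}g|+|g-\Pi_{K\vee K'}g|\big).$$
Integrate, using Lemma A.3(a), Lemma A.3(b) with $\phi=g$, and $d_{K\vee K'}\le d_K$. We obtain
$$\int|\mathbb E_KW_K^{\rm in}|^2dP=\frac1n\mathbb E\Big[2^{L-|K-K'|_1/2}\big(\mathcal V+k\,\vartheta_{K,K'}\big)\Big]+o(kv_L/n),$$
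where $|\vartheta_{K,K'}|\le C(\eta(d_K)+\eta(d_{K'})+d_K+d_{K'})$.

Fix $t>0$. The pairs with $d_K,d_{K'}\le t$ contribute an error of at most $C(\eta(t)+t)kv_L/n$. By Markov's inequality, the other pairs have probability at most $2S\rho^L/t$. They contribute $O(k2^L\rho^L/(nt))=o(kv_L/n)$. Letting $t\to0$ shows that the inner part is $(1+o(1))v_L\mathcal V/n$. Combine this with (10) and (4), bounding the cross term by Cauchy–Schwarz. ∎

### A.5 Regularity of k-means

**Lemma A.6.** *Assume (A1). On the event of Lemma A.2 and for large $n$, every stable k-means solution with $2\le k\le n^\kappa$ satisfies (A3), with $\Lambda$ depending only on $P$.*

*Proof.* Every ball of radius $t$ contains at most $C(nt^S+\log n)$ training points. If $z\in\mathcal X$ and $t\le\sqrt S$, shrinking a convex piece of $\mathcal X$ toward $z$ shows that $P(B(z,t))\ge ct^S$. Since $n/k\gg\log n$, such a ball contains at least $cnt^S$ training points whenever $t$ is at least a fixed multiple of $h$.

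Let $z_b$ be the centers, $n_b$ the cluster sizes, and $s_b$ the distance from $z_b$ to the nearest other center. Let $r$ be the largest distance from a training point to its center, attained at the point $z$. The $k$ balls of radius $r$ about the centers cover the sample, so $r\ge ch$.

Move $z_b$ to $z$. Since $z_b$ is the mean of its cluster, reassigning that cluster to the nearest other old center costs exactly $n_bs_b^2$. Then reassign the training points in $B(z,r/4)$ to $z$. Each is at least $3r/4$ from every old center, so each saves at least $r^2/2$. Stability therefore implies
$$n_bs_b^2\ge cnr^{S+2}\qquad\text{for every }b.\tag{11}$$

The open balls $B(z_b,s_b/2)$ are disjoint, so $\sum_b(s_b^S+n_b/n)\le C$. Some $b$ therefore has $s_b\le Ch$ and $n_b\le Cn/k$, and (11) gives $r\le Ch$. Consequently, every $b$ has $\ell_{bj}\le Ch$ and $n_b\le Cn/k$, and then (11) gives $s_b\ge ch$. The centers of the boxes containing a given point are $ch$-separated and lie within $Ch$ of that point. Their number is thus bounded.

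Next we show that $s_b\le Ch$ for every $b$. This is clear if $s_b\le4r$. Otherwise, the ball of radius $s_b/4$ about any training point of cluster $b$ lies in $V_b$, so $cns_b^S\le n_b\le Cn/k$.

Now (11) gives $n_b\ge cn/k$, and Lemma A.2(a) gives $|R_b|\ge c/k$. All sides of $R_b$ are at most $Ch$, so all are at least $ch$. Finally, Voronoi cells are intersections of half-spaces and hence convex. ∎

### A.6 Proof of Theorem 3.1 and Corollary 3.2

Lemmas A.4 and A.5, together with (4), give
$$\mathrm{RMSE}(\hat Y_E)^2=a_L\mathcal B+\frac{\sigma^2v_L\mathcal V}{n}+o\Big(h^2a_L+\frac{kv_L}{n}\Big).\tag{12}$$
If $\sigma>0$, Lemma A.3(c) shows that the remainder is negligible relative to the main terms. If $\sigma=0$, the additional hypothesis gives the same conclusion. For the *Merged*, $\mathcal B=\int|\nabla f|^2dP$ and $\mathcal V=|\mathcal X|$. Dividing the two expansions gives the formula in Theorem 3.1. The remaining claims follow from $\ell_{bj}\le1$, Lemma A.3(c) and Lemma A.6.

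For the corollary, we check that no relevant leaf is empty. The *Ensemble*'s cells have probability $2^{-L}/k$. For the *Merged*, intersect a cell of type $K$ with one of the cubes. The endpoints of side $j$ of this intersection are multiples of $2^{-K_j}/k$. Its volume is therefore either zero or at least $k^{-S}2^{-L}$.

By Lemma A.2(c) and (A4), $e=0$ almost everywhere for both methods. The variance is zero, so (5) and (6) give the limit $\sqrt{r_B}=1/k$. If we average over $\mathbb X$, the complement of the event in Lemma A.2 contributes $O(n^{-3})$. This is negligible, because $a_L\ge4^{-L}/12\ge n^{-2}/12$. ∎

### A.7 Proof of Theorem 3.3

Let $\bar L$ be the largest integer with $k2^{\bar L}\le n/(\log n)^{S+1}$, and put $F(L)=a_L\mathcal B+\sigma^2v_L\mathcal V/n$. We first minimize $F$ over $L\le\bar L$, and then exclude the depths that (12) does not cover.

**Step 1: minimizing $F$.** Put $L_0=(1+\gamma)^{-1}\log_2(n\mathcal B/\mathcal V)$. Since $\kappa<S/(S+2)$, both $L_0$ and $\bar L-L_0$ are of order $\log n$. For $L\le\bar L$, Lemma A.1 shows that, up to powers of $\log n$, $F(L)$ equals
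$$\mathcal B2^{-\gamma L_0}\big(2^{-\gamma(L-L_0)}+2^{L-L_0}\big).$$
Its minimizer is therefore $L_0+O(\log\log n)$. In that range,
$$F(L)\sim\alpha_12^{-\gamma L}+\alpha_22^L,\qquad\alpha_1=c_a\mathcal BL_0^{-1/2},\quad\alpha_2=c_v\sigma^2\mathcal VL_0^{-(S-1)/2}/n .$$
The minimum of the right side over real $L$ is a constant times $(\alpha_1\alpha_2^\gamma)^{1/(1+\gamma)}$. Moving by $t$ from the minimizer multiplies it by the convex function $\varphi(t)=(2^{-\gamma t}+\gamma2^t)/(1+\gamma)$.

Since $\gamma<1$, we have $\varphi(-1/2)\le\varphi(1/2)$. Moreover,
$$\varphi(1/2)-1=\frac{\gamma}{1+\gamma}\Big(\sqrt2-1-\frac{1-2^{-\gamma/2}}{\gamma}\Big)$$
increases with $\gamma$. It is largest at $S=2$, where it is below $0.052$. Hence, for some $\varphi_n\in[1,1.052]$ and a constant $c_*=c_*(S,\sigma)$,
$$\min_{L\le\bar L}F(L)=(c_*+o(1))\,\varphi_n\Big[\mathcal B\,(\mathcal V/n)^\gamma L_0^{-(1+(S-1)\gamma)/2}\Big]^{1/(1+\gamma)}.\tag{13}$$
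This is at most $h^2n^{-c}$, and by (12) the forest attains it asymptotically.

**Step 2: depths above $\bar L$.** Every leaf containing $x$ lies in one of at most $(\bar L+1)^S$ cells $A_K(x)$ with $\sum_jK_j=\bar L$. Each such cell has at most $C(\log n)^{S+1}$ training points. So at most $Q=C(\log n)^{2S+1}$ forest weights are nonzero at $x$.

Let $\tau$ be their sum. If $\tau\le|f(x)|/(2\|f\|_\infty)$, the squared bias at $x$ is at least $f(x)^2/4$. Otherwise, the variance is at least $\sigma^2\tau^2/Q\ge cf(x)^2/Q$. Since $\int f^2dP>0$ by (A2), the mean squared error is at least $c/Q$. This is much larger than (13).

**Step 3: bounded depths.** Suppose that $L\le m$. Let $U'$ be the union of the inner cells of type $\mathbf m=(m,\dots,m)$. Then $|\mathcal X\setminus U'|\le C2^{-m}+o(1)$. The forest is constant on each of these cells, so its RMSE is at least $\sqrt{g_-}\,\|\mathbf 1_{U'}(f-\Pi_{\mathbf m}f)\|$.

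Write $f$ as a smooth function plus a remainder whose gradient has $L^2$ norm at most $\epsilon$. Apply Taylor's formula to the first part and (8) to the second. This gives
$$\|\mathbf 1_{U'}(f-\Pi_{\mathbf m}f)\|\ge h2^{-m}\big(c\|\mathbf 1_{U'}\nabla f\|-C\epsilon-C_\epsilon2^{-m}\big).$$
Choose $\epsilon$ small and then $m$ large. It follows that, on any fixed bounded set of depths, the mean squared error is at least a constant times $h^2$. This too is much larger than (13).

**Step 4: conclusion.** By Steps 2 and 3, the optimal depths satisfy (A4). By (12), the quantity $\mathrm{RMSE}^*(\hat Y_E)^2$ is then asymptotic to (13), and the same holds for the *Merged*.

Part (i) follows from $\mathcal B\asymp k^{-2/S}$, $\mathcal V\asymp k$ and $L_0\asymp\log n$. If $\log k=o(\log n)$, the two values of $L_0$ have ratio tending to one. Part (ii) follows, since $\sqrt{1.052}<1.026$. ∎

## Appendix B: Proofs of the Ablation and Sensitivity Results

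### B.1 Proof of Proposition 4.1

Condition on the component labels. Each component supplies an i.i.d. sample of size proportional to $n$, and (A4) holds for it because $v_L=o(na_L)$. Apply Lemmas A.4 and A.5 to each sample, with $k=1$.

The $L^2$ norms of the components are all equivalent to that of $P$. So every component forest equals $f-Tf$ up to an error of norm $o_P(\sqrt{a_L})$ in $L^2(P)$. The operator $T$ depends only on the root and the depth, and is therefore the same for all components. Any convex combination thus also equals $f-Tf+o_P(\sqrt{a_L})$. By (5) and (12), $\|Tf\|_{L^2(P)}\sim\mathrm{RMSE}(\hat Y_M)\asymp\sqrt{a_L}$. ∎

### B.2 Proof of Proposition 4.2

Let $\xi_l$ be the sign encoding the $l$th binary digit of $x^{(1)}$ in $[0,1]$. For $s\in(0,1)$, take $f=\sum_{l>m}s^l\xi_l$. Under $P$, these signs are independent of one another, of the cluster label, and of the other coordinates.

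A *Merged* cell of type $K$ reveals the signs with $m<l\le K_1$. An *Ensemble* cell reveals those with $m<l\le m+K_1$. With population cell means, the two squared errors are therefore
$$\sum_{l>m}s^{2l}q_l^2\qquad\text{and}\qquad s^{2m}\sum_{l\ge1}s^{2l}q_l^2,$$
respectively. The binomial formula gives $q_m/q_{m+1}\to0$, so the ratio of the second to the first tends to $s^{2m}$.

Both quantities are at least $s^{2(L+m+1)}=n^{-o(1)}$. Cells of positive probability have probability at least $c2^{-L}$. By Lemma A.2(b), using empirical means changes the predictions by at most $n^{-1/2+o(1)}$. The RMSE ratio thus tends to $s^m$, which can be any number in $(0,1)$. ∎

### B.3 Proof of Proposition 4.3

The routed forests have disjoint supports, so the stacking problem separates over the clusters. Fix a cluster $b$, and write its outcome vector as $y=\mathbf f+\varepsilon$. Its in-sample predictions are $Hy$, where $H=\mathbb E_KH_K$. Here $H_K$ is the orthogonal projection that replaces each entry by its cell mean, and it has rank at most $2^L$.

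Since $0\le H\le I$, the constraint $w_b\ge0$ is inactive, and
$$\hat w_b-1=\frac{y^\top(H-H^2)y-\lambda}{|Hy|^2+\lambda}.$$
We have
$$\mathbf f^\top(I-H)\mathbf f=\mathbb E_K|(I-H_K)\mathbf f|^2\le Cn\,\mathbb Ed_K^2,\qquad\operatorname{tr}H\le2^L.$$
The matrix $H-H^2$ is nonnegative and is bounded above by both $I-H$ and $H$. The quadratic form in the numerator thus has conditional mean at most $Cn\mathbb Ed_K^2+\sigma^22^L$.

The same bounds give $|Hy-\mathbf f|^2=o_P(n)$, so the reciprocal of the denominator is $O_P(1/n)$. By Lemma A.1 and (A4),
$$\hat w_b-1=O_P\big(\mathbb Ed_K^2+2^L/n+n^{-1/2}\big)=o_P\big(\sqrt{a_L+v_L/n}\big).$$
Finally, (12) gives $\|\hat Y_E\|_{L^2(P)}=O_P(1)$ and $\mathrm{RMSE}(\hat Y_E)^2\asymp a_L+v_L/n$. ∎

### B.4 Proof of Proposition 4.4

All norms here are in $L^2(P)$. Let $J(x)$ be the number of leading binary digits shared by $x^{(1)}$ and $x^{(2)}$, so that $P(J=j)=2^{-j-1}$. The cell $A_K(x)$ meets both clusters in positive volume exactly when $\min(K_1,K_2)\le J(x)$. Each of the two parts then has volume at least $4^{-L}/2$, and contains a training point by Lemma A.2(c).

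Put $u(x)=\mathbb P_K(\min(K_1,K_2)\le J(x))$. Almost everywhere,
$$\tilde Y_b=f+O(\rho^L)\ \text{ on }V_b,\qquad\tilde Y_b=uf+O(\rho^L)\ \text{ off }V_b .$$
Likewise, $\mathrm{RMSE}(\hat Y_M)\le\rho^L$.

Let $\epsilon=\|w_1\tilde Y_1+w_2\tilde Y_2-f\|$. The set $V_b\cap\{J=0\}$ has volume $1/4$, and on it $u\le2(1-1/S)^L\le2\rho^L$. Restricting the error to this set gives
$$|w_b-1|\le C\epsilon+C(|w_1|+|w_2|)\rho^L.$$
Hence $|w_b-1|\le C(\epsilon+\rho^L)$ for large $L$. Since $f\ge1$ and the forests are bounded,
$$\|u\|\le\|\tilde Y_1+\tilde Y_2-f\|+C\rho^L\le C(\epsilon+\rho^L).$$
On the other hand,
$$\|u\|\ge\max_{j\le L}2^{-(j+1)/2}\,\mathbb P(K_1=j)\ge\frac{\mathbb E\,2^{-K_1/2}}{\sqrt2\,(L+1)}=\frac{\big(1-(1-2^{-1/2})/S\big)^L}{\sqrt2\,(L+1)} .$$
The base of this power exceeds $\rho$. Therefore $\epsilon/\rho^L\to\infty$, uniformly in $w$. ∎
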